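# Solvability and Convergence Order of the Restricted Newton Method for Shape Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Newton-like method of Etling, Herzog, Loayza and Wachsmuth for a shape optimization problem governed by Poisson's equation. Its steps are elastic deformations induced by normal forces, and it contains a damping term which was added for numerical reasons. We ask what becomes of this method when no mesh is present. We show that the damping is indispensable: beyond an explicit threshold, the Newton system has no solution for generic data, and undamped steps fail to exist arbitrarily close to the optimum. With sufficient damping, the method converges superlinearly in function space without any smoothing of the iterates. We determine its exact order of convergence, which depends on the smoothness of the initial domain. When the damping is governed by the $C^{0,\gamma}$ norm of the residual and the initial domain is of class $C^{2,\gamma}$, the order is the golden ratio.

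## 1 Introduction

Second order methods can reduce the cost of shape optimization considerably; see for instance [2, 9]. Etling, Herzog, Loayza and Wachsmuth [1] propose such a method for the problem

$$
\text{Minimize}\quad J(\Omega)=\int_\Omega u\,dx\qquad\text{s.t.}\quad -\Delta u=f\ \text{ in }\Omega,\quad u=0\ \text{ on }\partial\Omega. \tag{1.1}
$$

They admit only *restricted deformations*, that is, elastic displacements caused by normal boundary forces. In their planar example the Newton-like method needs 12 iterations, where the gradient method needs 864. Having observed instabilities far from the solution, they add a damping term with a parameter $\alpha$. Small values of $\alpha$ give gradient steps, and $\alpha=\infty$ gives Newton's method. The scheme is derived in the continuous setting, but its convergence is not analyzed.

The classical theory of Newton's method does not apply here. At the optimum, the Hessian of $J$ is coercive only in $L^2(\partial\Omega)$, while differentiating $J$ requires control of derivatives of the boundary. The consequences of this two-norm discrepancy for optimality conditions and discretization errors are well studied [3, 4].

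Less is known about its consequences for algorithms. Schulz [5] proves quadratic convergence of a Riemannian Newton method under hypotheses which include invertibility of the Hessian near the solution. Sturm [6] proves superlinear convergence for steps in finite dimensional spaces of approximately normal fields. Paganini and Sturm [7] remark that it is difficult to tell whether finite element Newton updates remain well defined as the mesh width tends to zero. Schmidt and Schulz [8] use a pseudoinverse under a closed range assumption, and they anticipate quadratic convergence when a regularization is reduced in proportion to the step. In finite dimensions, regularization proportional to the residual does preserve quadratic convergence [14]. For a recent function space analysis of a first order method, see [10].

### Our Contribution

We ask whether the steps of [1] exist in function space, and how fast they converge.

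Our first result is that the damping decides whether there is a step at all. Let $g_\Omega$ be the density of the shape derivative and let $\lambda,\mu$ be the Lamé parameters. If $g_\Omega$ changes sign, the Newton system is elliptic precisely when

$$
\alpha<\alpha_*(\Omega):=\frac{\mu(\lambda+\mu)}{(\lambda+2\mu)\,\max g_\Omega}. \tag{1.2}
$$

For $\alpha>\alpha_*(\Omega)$ and generic $f$, it has no solution of finite energy (Theorem 3.1).

Our second result is a local convergence theorem with matching upper and lower bounds (Theorem 5.1). The mechanism is as follows. A step multiplies a boundary perturbation of frequency $t$ by roughly $t/(t+\alpha)$, so it trades one derivative for a factor $1/\alpha$. In view of (1.2), we take $1/\alpha$ proportional to the current error $e_k$, measured in $C^{0,\gamma}$. An initial domain of class $C^{m,\gamma}$ has $m$ derivatives to trade, and we obtain

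$$
e_k\approx e_{k-1}\,e_{k-2}\cdots e_{k-m}.
$$

The order of convergence is $1.618\ldots$ for $m=2$ and $1.839\ldots$ for $m=3$, and it tends to $2$ as $m\to\infty$. These numbers are familiar from the secant method and Muller's method [20]. Here they arise for a method which uses exact derivatives and no previous iterates.

We build on several known ideas. Elliptic regularization within a Newton iteration goes back to Moser [11], and our Hölder calculus follows Hörmander [12]. The linearized iteration is a variant of iterated Tikhonov regularization [13]. Lemma 3.2 is a radial point estimate in the spirit of Melrose [15]; compare [16].

Section 2 reduces the Newton system to the boundary, and Section 3 investigates its solvability. Section 4 analyzes a single damped step. Section 5 establishes the order of convergence, and Section 6 concludes. Throughout, we take full steps and do not analyze the Armijo test of [1].

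## 2 Preliminaries

Let $d\ge2$ and $f\in C^\infty(\mathbb R^d)$. All domains are bounded and have connected boundary, with outer unit normal $\nu$. The adjoint state solves $\Delta p=1$ in $\Omega$ and $p=0$ on $\partial\Omega$, so that $p_\nu:=\partial_\nu p>0$ by Hopf's lemma. The shape derivative of (1.1) is

$$
J'(\Omega;V)=\int_{\partial\Omega}g_\Omega\,V\cdot\nu\,ds,\qquad g_\Omega=-u_\nu p_\nu=-\nabla u\cdot\nabla p.
$$

As in [1], the elasticity and normal force operators are

$$
\langle EV,W\rangle=\int_\Omega 2\mu\,\boldsymbol\varepsilon(V):\boldsymbol\varepsilon(W)+\lambda\operatorname{div}V\operatorname{div}W+\delta\,V\cdot W\,dx,\qquad
\langle NG,W\rangle=\int_{\partial\Omega}G\,W\cdot\nu\,ds.
$$

Here $\boldsymbol\varepsilon$ is the symmetric gradient, and $\mu>0$, $d\lambda+2\mu>0$, $\delta>0$.

The method of [1, Section 7] linearizes a system of seven equations. The last five determine the auxiliary unknowns as functions of the deformation $W$. In particular, they identify the force $F^W$ as the pull-back of $-g_{(\mathrm{id}+W)(\Omega)}$. Eliminating these unknowns leaves the *Newton system*

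$$
EW=NG,\qquad \alpha^{-1}G+g_\Omega'[W]=-g_\Omega, \tag{2.1}
$$

where

$$
g_\Omega'[W]=\frac{d}{d\tau}\Big|_{\tau=0}\,g_{(\mathrm{id}+\tau W)(\Omega)}\circ(\mathrm{id}+\tau W).
$$

The next iterate is $(\mathrm{id}+W)(\Omega)$.

For the rest of this section let $\Omega$ be smooth. We write $\Psi^j$ for the pseudodifferential operators of order $j$ and type $(1,0)$ on $\partial\Omega$, and $\sigma(\cdot)$ for the principal symbol. We use the standard calculus [17], including Gårding's inequality and boundedness on Hölder spaces of non-integer order. We also use the following fact [17, Chapter XII]. If $A\in\Psi^1$ is classical, scalar, elliptic and positive definite, then for $0<h\le1$ the operators $(1+hA)^{-1}$ form a bounded subset of $\Psi^0$, with principal symbols $(1+h\,\sigma(A))^{-1}$.

The displacement-to-traction map $\mathcal T$ of $E$ is an elliptic, positive definite operator of order one. Its principal symbol is obtained from the half-space $\{y:=x\cdot\nu<0\}$. There the normal traction $e^{i\xi\cdot x}$, $\xi\perp\nu$, produces the displacement

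$$
\frac{e^{i\xi\cdot x+|\xi|y}}{2\mu|\xi|}\left[\Big(\frac{\lambda+2\mu}{\lambda+\mu}-|\xi|y\Big)\nu-i\Big(\frac{\mu}{\lambda+\mu}+|\xi|y\Big)\frac{\xi}{|\xi|}\right].
$$

Consequently, a solution of $EW=NG$ is determined by its normal trace $w=W\cdot\nu$. Its force is $G=Sw$ and its tangential trace is $Bw$, where $S\in\Psi^1$ is positive definite, $B\in\Psi^0$, and

$$
\sigma(S)=\mu_*|\xi|,\qquad \sigma(B)=-i\kappa\frac{\xi}{|\xi|},\qquad \mu_*=\frac{2\mu(\lambda+\mu)}{\lambda+2\mu},\qquad \kappa=\frac{\mu}{\lambda+2\mu}\in(0,1).
$$

The local shape derivatives of $u$ and $p$ are harmonic, with boundary values $-u_\nu w$ and $-p_\nu w$. Let $\Lambda$ be the Dirichlet-to-Neumann map of the Laplacian and let $H$ be the sum of the principal curvatures. Since $u_{\nu\nu}=-f-Hu_\nu$ and $p_{\nu\nu}=1-Hp_\nu$, system (2.1) is equivalent to $Lw=-g_\Omega$, where

$$
Lw=\alpha^{-1}Sw+p_\nu\Lambda(u_\nu w)+u_\nu\Lambda(p_\nu w)+(fp_\nu-u_\nu-2Hg_\Omega)\,w+\nabla g_\Omega\cdot Bw. \tag{2.2}
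$$

Gradients of functions on $\partial\Omega$ are tangential. Formula (2.2) gives a meaning to (2.1) for all steps of *finite energy*, that is, for $W\in H^1(\Omega)^d$ or, equivalently, $w\in H^{1/2}(\partial\Omega)$.

## 3 Investigation of the Newton System

The principal symbol of $L$ is $a(x)|\xi|$, where

$$
a=\mu_*/\alpha-2g_\Omega .
$$

If $g_\Omega$ changes sign, then $a$ is positive for $\alpha<\alpha_*(\Omega)$ and changes sign for $\alpha>\alpha_*(\Omega)$. We put $Z=\{a=0\}$ and $H^r=H^r(\partial\Omega)$.

**Theorem 3.1.** *Let $\Omega$ be smooth and $0<\alpha\le\infty$.*

1. *Suppose that $Z\neq\emptyset$ and $\nabla a\ne0$ on $Z$. For large $r\in\frac12+\mathbb N$, the operator $L:\{w\in H^r:Lw\in H^r\}\to H^r$ has finite dimensional kernel and closed range. Its index is $-\#Z$ if $d=2$ and $-\infty$ if $d\ge3$.*
2. *Among the $f\in C^\infty(\mathbb R^d)$ for which $a$ changes sign, there is an open and dense subset for which (2.1) has no solution of finite energy.*
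3. *Among the $f$ for which $a$ has no zero, there is an open and dense subset for which (2.1) has exactly one solution, and this solution is smooth.*

The proof rests on an estimate which replaces ellipticity. Let $\mathcal D=(1-\Delta_{\partial\Omega})^{1/2}$.

**Lemma 3.2.** *Suppose that $\nabla a\neq0$ on $Z$, and let $r=j+\frac12$ with $j\in\mathbb N_0$. Consider either*

*(a) $P=L+\zeta$ with a smooth real function $\zeta$, or*

*(b) $P=a\mathcal D+R$ with $R$ in a given bounded subset of $\Psi^0$, and $j$ sufficiently large.*

*Then all $w\in H^r$ with $Pw\in H^r$ satisfy*

$$
\|w\|_{H^r}\le C\big(\|Pw\|_{H^r}+\|w\|_{L^2}\big). \tag{3.1}
$$

*In case (a) it suffices to assume $w\in H^{1/2}$ in place of $w\in H^r$, and $C$ is locally uniform in $f$. In case (b), $C$ is independent of $R$.*

*Proof.* Put $P_0=\frac12(a\mathcal D+\mathcal Da)$ and $\psi=\nabla a\cdot\xi/|\xi|$, and write $P=P_0+R'$ with $R'\in\Psi^0$. For $0\le h\le1$ let $\Theta=\mathcal D^j(1+h\mathcal D)^{-j}$. Conjugating by one factor at a time gives $\Theta P\Theta^{-1}=P_0+R_h$, where $R_h$ is bounded in $\Psi^0$ and

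$$
\sigma(R_h)=\sigma(R')-\frac{ij\psi}{1+h|\xi|}.
$$

The operator $X=\nabla a\cdot\nabla+\frac12\Delta_{\partial\Omega}a$ is skew-symmetric and has principal symbol $i|\xi|\psi$. For smooth $v$ we therefore have

$$
-2\operatorname{Re}\big((P_0+R_h)v,\,Xv\big)=(Qv,v),\qquad Q=[X,P_0]+XR_h-R_h^*X.
$$

Since $[X,a\mathcal D]=|\nabla a|^2\mathcal D+a[X,\mathcal D]$, we find

$$
\sigma(Q)/|\xi|=|\nabla a|^2-2\psi\operatorname{Im}\sigma(R_h)+O(|a|).
$$

In case (a), all terms of (2.2) but the last add up to a symmetric operator. Hence $\operatorname{Im}\sigma(R')=\kappa\psi/2$, and the right hand side is at least $(1-\kappa)|\nabla a|^2-C|a|$. In case (b) we take $h=0$. Completing the square gives the lower bound $|\nabla a|^2-\sup|\sigma(R')|^2/(2j)-C|a|$.

In both cases $\sigma(Q)+C_1a^2|\xi|\ge c|\xi|$ for a large constant $C_1$. Moreover,

$$
\|a\mathcal D^{1/2}v\|_{L^2}\le C\big(\|(P_0+R_h)v\|_{H^{-1/2}}+\|v\|_{L^2}\big),\qquad \|Xv\|_{H^{-1/2}}\le C\|v\|_{H^{1/2}}.
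$$

Gårding's inequality now yields

$$
\|v\|_{H^{1/2}}\le C\big(\|(P_0+R_h)v\|_{H^{1/2}}+\|v\|_{L^2}\big).
$$

The constant is independent of $h$ and has the asserted uniformity. By Friedrichs' lemma, the estimate extends to all $v\in H^{1/2}$ for which the right hand side is finite.

We insert $v=\Theta w$. By the spectral theorem, $\|\Theta w\|_{L^2}\le\tau\|\Theta w\|_{H^{1/2}}+C_\tau\|w\|_{L^2}$ for every $\tau>0$, uniformly in $h$. This gives (3.1) in case (b). In case (a) we take $h>0$ and let $h\to0$. ∎

*Proof of Theorem 3.1.* **Part 1.** Equip $\mathcal X=\{w\in H^r:a\mathcal Dw\in H^r\}$ with the graph norm. This is the space in the statement, because $L-a\mathcal D\in\Psi^0$. By Lemma 3.2(b) and the compactness of $\mathcal X\hookrightarrow L^2$, every operator on the segment from $a\mathcal D$ to $L$ has finite dimensional kernel and closed range. All of them thus have the same index [18, Section IV.5].

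The operator $a\mathcal D$ is injective. By Hardy's inequality, its range consists of the functions in $H^r$ which vanish on $Z$. This range has codimension $\#Z$ if $d=2$ and infinite codimension if $d\geq3$.

**Part 2.** Call $f$ *obstructed* if $a$ changes sign, $\nabla a\ne0$ on $Z$, and the map

$$
\widetilde L(w,t)=Lw+t\,g_\Omega
$$

is injective on $H^{1/2}\times\mathbb C$. For obstructed $f$, system (2.1) has no solution of finite energy.

The set of obstructed $f$ is open. Otherwise there are $f_n\to f$, with $f$ obstructed, and corresponding kernel elements $(w_n,t_n)$ with $\|w_n\|_{L^2}+|t_n|=1$. These are bounded in $H^{1/2}\times\mathbb C$ by (3.1). A subsequence converges in $L^2\times\mathbb C$ to a nonzero kernel element for $f$, a contradiction.

To prove density, first replace $f$ by $f+c$ with a small constant $c$. This replaces $a$ by $a-2cp_\nu^2$. By Sard's theorem, applied to $a/p_\nu^2$, we may thus assume $\nabla a\neq0$ on $Z$.

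Next replace $f$ by $f-\Delta\phi$, where $\phi=\phi_\nu=0$ on $\partial\Omega$. This leaves $u_\nu$ and $g_\Omega$ unchanged and replaces $L$ by $L+\zeta$. Here $\zeta=-p_\nu\phi_{\nu\nu}$ is an arbitrary smooth real function. Denote the corresponding map by $\widetilde L_\zeta$. By Lemma 3.2(a), it is semi-Fredholm on $\mathcal X\times\mathbb C$, and its kernel in $H^{1/2}\times\mathbb C$ consists of smooth elements.

In an affine family of semi-Fredholm operators, the dimension of the kernel is constant except at isolated parameters, where it is larger [18, Theorem IV.5.31]. It therefore suffices to find one $\zeta$ for which $\widetilde L_\zeta$ is injective. Then $\widetilde L_{\tau\zeta}$ is injective for all but finitely many $\tau\in[0,1]$.

Choose a real constant $c$ such that $R=L-a\mathcal D+c$, applied to the constant function $1$, does not vanish identically on $Z$. We claim that $\zeta=Ma+c$ works for large $M$. Suppose instead that there are nonzero kernel elements $(w_M,t_M)$ along a sequence $M\to\infty$. With $v_M=(\mathcal D+M)w_M$ we have

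$$
a\,v_M+R(\mathcal D+M)^{-1}v_M+t_M\,g_\Omega=0. \tag{3.2}
$$

Normalize by $\|\mathcal D^{-1}v_M\|_{L^2}+|t_M|=1$. The operators $R\,\mathcal D(\mathcal D+M)^{-1}$ are bounded in $\Psi^0$. Hence Lemma 3.2(b) bounds $\mathcal D^{-1}v_M$ in every Sobolev space. A subsequence of $(v_M,t_M)$ converges in $C^\infty\times\mathbb C$ to some $(v,t)\ne0$ with $av+tg_\Omega=0$.

If $\alpha<\infty$, then $g_\Omega\neq0$ on $Z$. Thus $t=0$ and $v=0$, a contradiction. If $\alpha=\infty$, then $a=-2g_\Omega$, so $v$ is the nonzero constant $t/2$. We restrict (3.2) to $Z$, multiply by $M$ and pass to the limit. This gives $Rv=0$ on $Z$, contrary to the choice of $c$.

**Part 3.** Now $L$ is elliptic, and its invertibility is an open condition. By Gårding's inequality, $\operatorname{sign}(a)(L+Ma)$ is coercive for large $M$. Hence $L+\tau Ma$ is invertible for all but finitely many $\tau\in[0,1]$. These operators are realized by perturbations of $f$ as in Part 2. ∎

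**Corollary 3.3.** *For every $f$ in a residual subset of $C^\infty(\mathbb R^d)$, the undamped Newton system has no solution of finite energy on a dense subset of the smooth domains for which $g_\Omega$ changes sign.*

*Proof.* Fix a countable $C^\infty$-dense family of domains. For each of them, the $f$ for which $g_\Omega$ changes sign and the undamped system is solvable form a nowhere dense set. Remove these countably many sets. The claim follows since a change of sign of $g_\Omega$ is an open condition on $\Omega$. ∎

By (4.2) below, such domains lie in every $C^\infty$ neighborhood of a nondegenerate optimum.

## 4 Analysis of a Damped Step

From now on, $\Omega_*$ is a smooth stationary domain with boundary $\Gamma$ and normal $\nu_*$, and we assume $f>0$ on $\Gamma$. Stationarity means $u_\nu=0$ on $\Gamma$. The operator (2.2) at $\Omega_*$ is therefore

$$
\alpha^{-1}S+b,\qquad b:=fp_\nu>0,
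$$

so our assumption says that the Hessian is coercive in $L^2(\Gamma)$. An example is the unit ball with $f=|x|^2-d/(d+2)$. Henceforth $S$, $B$ and $\mathcal T$ refer to $\Omega_*$.

We denote by $\Omega_\rho$ the domain bounded by $\{x+\rho(x)\nu_*(x):x\in\Gamma\}$. Functions on $\partial\Omega_\rho$ are identified with their pull-backs to $\Gamma$.

### 4.1 Weighted Hölder Norms

For the lower bounds we need norms which single out a frequency. Fix $s\ge2$, $\gamma\in(0,1)$, $\eta=\gamma/4$ and an integer $n>s+2$. For a continuous function $v$ on $\Gamma$ or $\overline{\Omega}_*$ and a positive function $\omega$ on $[1,\infty)$, put

$$
K(t,v)=\inf_{\phi\in C^n}\big(\|v-\phi\|_\infty+t^{-n}\|\phi\|_{C^n}\big),\qquad \|v\|_\omega=\sup_{t\ge1}\,\omega(t)K(t,v).
$$

For $\omega=t^r$ with $0<r<n$ we write $\|v\|_r$. This is equivalent to the Hölder norm of order $r$ if $r$ is not an integer. For integer $r$ it is the Zygmund norm, which is finite on $C^{r-1,1}$.

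We call $\omega$ a *weight* if $t^{-\eta}\omega(t)$ is nondecreasing and $t^{-s}\omega(t)$ is nonincreasing. All constants in this section are independent of the weight.

**Lemma 4.1.**

1. *Let $i,j\in\{0,1\}$. A linear operator which is bounded from $C^{r+i}$ to $C^{r+j}$ for all non-integer $r>0$ is bounded from $\|\cdot\|_{t^i\omega}$ to $\|\cdot\|_{t^j\omega}$ for every weight $\omega$.*
2. *We have $K(t,vw)\le C\big(\|v\|_\infty K(t,w)+\|w\|_\infty K(t,v)\big)$. If $h$ is smooth and $h(\cdot,0)=0$, then $K(t,h(\cdot,v))\le CK(t,v)$ for $\|v\|_\infty\le1$.*
3. *If $\chi:\Gamma\to\Gamma$ is sufficiently $C^1$-close to the identity, then*
$$
K(t,v\circ\chi^{\pm1})\le CK(t,v)+C\|v\|_{C^1}K(t,\chi-\mathrm{id}).
$$

*Proof.* We use the smoothing operators $I_t$ of [12, Appendix A]. They are uniformly bounded on $C^0$ and $C^1$, and $I_tv$ realizes $K(t,v)$ up to a constant factor.

For Part 1, write $v$ as a sum of differences $v_\tau$ of these approximations over dyadic $\tau$. Then $\|v_\tau\|_{C^r}\le C\tau^rK(\tau,v)$ for $0\le r\le n$. Choose non-integers $r_0\in(0,\eta)$ and $r_1\in(s,n-1)$. For the given operator $A$ we obtain

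$$
t^jK(t,Av_\tau)\le C\min\{(\tau/t)^{r_0},(\tau/t)^{r_1}\}\,\|v\|_{t^i\omega}/\omega(\tau).
$$

The sum over $\tau$ is at most $C\|v\|_{t^i\omega}/\omega(t)$.

For Part 2, use the competitors $I_tv\cdot I_tw$ and $h(\cdot,I_tv)$, together with the product and composition estimates in $C^n$ from [12, Appendix A].

For Part 3, extend $I_tv$ constantly along the normals and compose it with $\mathrm{id}+I_t(\chi-\mathrm{id})$. The composition estimate gives the claim for $\chi$. Applying this claim to $\chi^{-1}-\mathrm{id}=-(\chi-\mathrm{id})\circ\chi^{-1}$ and absorbing the last term, we get $K(t,\chi^{-1}-\mathrm{id})\le CK(t,\chi-\mathrm{id})$. The claim for $\chi^{-1}$ follows. ∎

For $0<\varepsilon\le1$, the operators $(b+\varepsilon S)^{-1}$ are bounded in $\Psi^0$, by the fact quoted in Section 2 with $A=b^{-1/2}Sb^{-1/2}$. Since $S^{-1}\in\Psi^{-1}$, Lemma 4.1 gives

$$
\|Sv\|_\omega\asymp\|v\|_{t\omega},\qquad \|(b+\varepsilon S)v\|_\omega\asymp\|v\|_{(1+\varepsilon t)\omega}. \tag{4.1}
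$$

Here $\asymp$ denotes bounds in both directions, uniform in $\varepsilon$.

### 4.2 Expansion of the Newton System

In this subsection $\omega$ is a weight with $\omega(1)=1$. We abbreviate $|v|_0=\|v\|_\omega$ and $|v|_1=\|v\|_{t\omega}$. The corresponding spaces $X_0\supset X_1$ are Banach algebras with uniform constants, and

$$
|vw|_1\le C\big(|v|_0|w|_1+|v|_1|w|_0\big).
$$

We use the Schauder estimates for the Dirichlet problems of $-\Delta$ and of $E$ on $\Omega_*$ [19, Chapter 5]. For non-integer $r>0$, they bound the solution in $C^{r+1}$ when the right hand side is $h_0+\operatorname{div}h_1$ with $h_0,h_1\in C^r$ and the boundary values lie in $C^{r+1}$. By Lemma 4.1, the same holds with $X_0,X_1$ in place of $C^r,C^{r+1}$.

For a small field $Y:\Gamma\to\mathbb R^d$, let $\Omega$ be the domain bounded by $(\mathrm{id}+Y)(\Gamma)$, and set $\mathcal G(Y)=g_\Omega\circ(\mathrm{id}+Y)$.

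**Lemma 4.2.** *For small $|Y|_1$, the map $\mathcal G:X_1\to X_0$ is differentiable, and*

$$
|\mathcal G(Y)-b\,Y\cdot\nu_*|_0\le C|Y|_0|Y|_1, \tag{4.2}
$$

$$
|\mathcal G'(Y)W-b\,W\cdot\nu_*|_0\le C\big(|Y|_0|W|_1+|Y|_1|W|_0\big). \tag{4.3}
$$

*Proof.* Extend $Y$ to $\overline\Omega_*$ constantly along the normals, with a cutoff, and put $\Phi=\mathrm{id}+Y$. The Laplacian pulls back to $\operatorname{div}(A\nabla\,\cdot\,)$ with $A=\det(D\Phi)\,D\Phi^{-1}D\Phi^{-\top}$. By a Neumann series, the solution operator of the associated Dirichlet problem depends analytically on $Y\in X_1$, with uniform bounds. In particular, $P(Y)=(\nabla p\circ\Phi)|_\Gamma$ satisfies

$$
|P(Y)-P(0)|_0\le C|Y|_1,\qquad |P'(Y)W|_0\le C|W|_1.
$$

Let $U$ be a smooth extension of the state on $\Omega_*$. On $\Gamma$ we have $U=0$, $\nabla U=0$ and $D^2U=-f\,\nu_*\otimes\nu_*$. The function $v=(u-U)\circ\Phi$ solves

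$$
-\operatorname{div}(A\nabla v)=\det(D\Phi)\,(f+\Delta U)\circ\Phi\ \text{ in }\Omega_*,\qquad v=-U\circ\Phi\ \text{ on }\Gamma.
$$

Both $(f+\Delta U)\circ\Phi$ and $(U\circ\Phi)|_\Gamma$ are smooth functions of $(x,Y(x))$ which vanish to second order at $Y=0$. By Taylor's formula and Lemma 4.1, they are differentiable as maps into $X_1$. Their norms and those of their derivatives in the direction $W$ are bounded by the right hand sides of (4.2) and (4.3), respectively. The same bounds therefore hold for $v$ in $X_1$.

It follows that, on $\Gamma$,

$$
\nabla u\circ\Phi=\nabla U\circ\Phi+D\Phi^{-\top}\nabla v=-f\,(Y\cdot\nu_*)\,\nu_*+r(Y),
$$

where $r$ obeys these two bounds in $X_0$. Taking the scalar product with $-P(Y)$ proves the lemma. ∎

**Lemma 4.3.** *Let $|\rho|_1$ be small. For every $w\in X_1$, there is exactly one pair $(W,G)\in X_1\times X_0$ with $EW=NG$ on $\Omega_\rho$ and $W\cdot\nu_*=w$ on the boundary. Its boundary values satisfy*

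$$
|G-Sw|_0\le C|\rho|_1|w|_1,\qquad |W|_1\le C|w|_1,\qquad |W|_0\le C\big(|w|_0+|\rho|_1|w|_1\big).
$$

*Proof.* Pull the elasticity system back to $\Omega_*$ as above. Its coefficients and the normal $\nu$ change by $O(|\rho|_1)$ in $X_0$. Hence its displacement-to-traction map $\mathcal T_\rho:X_1\to X_0$ differs from $\mathcal T$ by $O(|\rho|_1)$.

We have to solve $(\mathcal T_\rho W-G\nu,\ W\cdot\nu_*)=(0,w)$. For $\rho=0$, the left hand side is an isomorphism $X_1\times X_0\to X_0\times X_1$. Indeed, the preimage of $(h,w)$ is

$$
G=S(w-\nu_*\cdot\mathcal T^{-1}h),\qquad W=\mathcal T^{-1}(h+G\nu_*).
$$

A Neumann series gives unique solvability and

$$
|G-Sw|_0+|W-w\nu_*-Bw|_1\le C|\rho|_1|w|_1 .
$$

It remains to note that $B$ is bounded on $X_0$ and $X_1$. ∎

### 4.3 A Two-Sided Estimate

We can now show that the nonlinear step acts like the multiplier $t/(t+\alpha)$, simultaneously in all weighted norms.

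**Proposition 4.4.** *There are $\theta>0$ and $C_*\geq1$ with the following property. Suppose that $1\le\alpha<\infty$ and*

$$
\|\rho\|_\eta+\|\rho\|_{1+\eta}^2\le\theta/\alpha. \tag{4.4}
$$

*Then (2.1) on $\Omega_\rho$ has exactly one solution with $W\in C^{1,\eta}$, and $\|W\|_{C^{1,\eta}(\overline\Omega_\rho)}\le C\|\rho\|_{1+\eta}$. The next iterate has the form $\Omega_{\rho_+}$. For every weight $\omega$ with $\|\rho\|_{t\omega}<\infty$,*

$$
C_*^{-1}\|\rho\|_{t\omega}\le\|\rho_+\|_{(t+\alpha)\omega}\le C_*\|\rho\|_{t\omega}. \tag{4.5}
$$

*Proof.* Put $\varepsilon=1/\alpha$ and $\ell=\|\rho\|_{1+\eta}$, so that $\ell^2\le\theta\varepsilon$ and $\ell\le\sqrt\theta$. We may assume $\rho\neq0$.

**Step 1: choice of norms.** Multiply $\omega$ by a constant so that $\|\rho\|_{t\omega}=\ell$. Then $\omega(1)\le1$, and $\tilde\omega=\max\{\omega,t^\eta\}$ is a weight with $\tilde\omega(1)=1$. Let $|\cdot|_0$ and $|\cdot|_1$ refer to $\tilde\omega$, and put $|v|_\varepsilon=|v|_0+\varepsilon|v|_1$. We claim that

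$$
|\rho|_1=\ell,\qquad |\rho|_0\le2\|\rho\|_\eta\le2\theta\varepsilon. \tag{4.6}
$$

The equality is clear. For the inequality, choose $\tau$ with $\tau^{1+\eta}K(\tau,\rho)\ge\ell/2$. For $t\ge\tau$ we have $\tilde\omega(t)K(t,\rho)\le\ell/\tau\le2\|\rho\|_\eta$. For $t\le\tau$ we have $t^{-\eta}\tilde\omega(t)\le\tau^{-\eta}\tilde\omega(\tau)\le2$, which gives the same bound.

**Step 2: solution of the system.** Parametrize $(W,G)$ by $w$ as in Lemma 4.3. System (2.1) becomes

$$
(b+\varepsilon S)w+b\rho=r+\mathcal Pw,
$$

where

$$
r=b\rho-\mathcal G(\rho\nu_*),\qquad \mathcal Pw=\varepsilon(Sw-G)+bw-\mathcal G'(\rho\nu_*)W.
$$

Lemmas 4.2 and 4.3 and (4.6) give $|r|_0\le C\theta\varepsilon\ell$ and

$$
|\mathcal Pw|_0\le C\ell|w|_0+C\big(\varepsilon\ell+|\rho|_0+\ell^2\big)|w|_1\le C\ell|w|_0+C\sqrt\theta\,\varepsilon|w|_1 .
$$

In particular, $|\mathcal Pw|_0\le C\sqrt\theta\,|w|_\varepsilon$ and $|\mathcal P\rho|_0\le C\sqrt\theta\,\varepsilon\ell$. By (4.1), there is a unique solution $w\in X_1$ when $\theta$ is small. The case $\omega=t^\eta$ gives uniqueness in $C^{1,\eta}$, so the solution does not depend on $\omega$.

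Let $z=\rho+w$ and $\hat\rho=(b+\varepsilon S)^{-1}\varepsilon S\rho$. Then

$$
(b+\varepsilon S)(z-\hat\rho)=r-\mathcal P\rho+\mathcal Pz.
$$

By (4.1) we have $|\hat\rho|_\varepsilon\le C\varepsilon\ell$. Absorbing the last term, we obtain

$$
|z|_\varepsilon\le C\varepsilon\ell,\qquad |z-\hat\rho|_\varepsilon\le C\sqrt\theta\,\varepsilon\ell. \tag{4.7}
$$

In particular $|w|_1\le C\ell$. The bound for $W$ on $\overline\Omega_\rho$ follows from Lemma 4.3 and the Schauder estimates. It shows that $\mathrm{id}+W$ is a diffeomorphism onto its image.

**Step 3: the new boundary.** The new boundary is parametrized by $\mathrm{id}+Y$ with $Y=\rho\nu_*+W$. By Lemma 4.3, (4.6) and (4.7),

$$
Y\cdot\nu_*=z,\qquad |Y|_1\le C\ell,\qquad |Y|_\varepsilon\le C\sqrt\theta\,\varepsilon .
$$

Let $\chi(x)\in\Gamma$ be the point nearest to $x+Y(x)$, and let $\tilde\rho(x)$ be the signed distance of $x+Y(x)$ from $\Gamma$. Then $\chi$ is $C^1$-close to the identity, and the new domain is $\Omega_{\rho_+}$ with $\rho_+=\tilde\rho\circ\chi^{-1}$.

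The difference $\tilde\rho-z$ is a smooth function of $(x,Y(x))$ which vanishes to second order at $Y=0$. Hence

$$
|\tilde\rho-z|_\varepsilon\le C\|Y\|_\infty|Y|_\varepsilon\le C\sqrt\theta\,\varepsilon\ell.
$$

We now return to the weight $\omega\le\tilde\omega$. By (4.1), $\|\hat\rho\|_{(1+\varepsilon t)\omega}\asymp\varepsilon\ell$. For small $\theta$, the last estimate and (4.7) imply

$$
\|\tilde\rho\|_{(1+\varepsilon t)\omega}\asymp\varepsilon\ell.
$$

Finally, the $C^1$ norms of $\tilde\rho$ and $\rho_+$ are at most $C\ell$. By Lemma 4.1, each of $K(t,\tilde\rho)$ and $K(t,\rho_+)$ is bounded by a multiple of the other plus $C\ell K(t,Y)$. This last term contributes at most $C\sqrt\theta\,\varepsilon\ell$ to the norm. Thus $\|\rho_+\|_{(1+\varepsilon t)\omega}\asymp\varepsilon\ell$ for small $\theta$, which is (4.5). ∎

## 5 Convergence of the Restricted Newton Method

Let $\Omega_k=\Omega_{\rho_k}$ denote the iterates and $W_k$ the steps, and put

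$$
e_k=\|\rho_k\|_\gamma,\qquad \|g_k\|=\|g_{\Omega_k}\|_{C^{0,\gamma}(\partial\Omega_k)}.
$$

Given $\beta,c_0\in(0,1)$, we call the damping parameters *admissible* if

$$
\alpha_{k-1}/\beta\le\alpha_k\le c_0/\|g_k\|\quad\text{for all }k\ge0,\qquad \alpha_{-1}:=\beta. \tag{5.1}
$$

The lower bound is the geometric increase used in [1, Algorithm 2]. The upper bound is a strengthened form of (1.2).

We say that $\rho_0$ has *exact smoothness* $s$ if $t^sK(t,\rho_0)$ is bounded above and below by positive constants. For example, suppose that $\|\rho_0\|_s<\infty$ and that, in a chart around some point, $\rho_0$ is a smooth function plus $c\max\{x_1,0\}^s$ with $c\neq0$. An $n$-th order difference of step $1/t$, whose last node is at $x_1=1/t$, equals $ct^{-s}+O(t^{-n})$. Since it is bounded by $CK(t,\rho_0)$, the function $\rho_0$ has exact smoothness $s$. The case $s=2$ describes a jump in curvature.

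We write $s-\gamma=m+\vartheta$ with $m\in\mathbb N$ and $0\le\vartheta<1$, and we put

$$
A_k=\alpha_{k-1}\,\alpha_{k-2}\cdots\alpha_{k-m}\;\alpha_{k-m-1}^{\vartheta}\qquad(k>m).
$$

**Theorem 5.1.** *Fix sufficiently small $\beta$ and $c_0$, and then let $\|\rho_0\|_s>0$ be sufficiently small.*

1. *The interval in (5.1) is never empty, and every admissible choice yields a unique step $W_k\in C^{1,\eta}$. It satisfies $\|W_k\|_{C^1(\overline\Omega_k)}\le C2^{-k}\|\rho_0\|_s$.*
2. *We have $e_k\le C^k/A_k$ for $k>m$.*
3. *If $\rho_0$ has exact smoothness $s$, then $e_k\ge C^{-k}/A_k$ for $k>m$, where $C$ may depend on $\rho_0$.*

*Proof.* We may assume $\|\rho_0\|_s\le1$.

**Part 1.** Let $r=\max\{1+\gamma,\,2-\gamma/2\}<2$, and choose $\beta$ with $C_*\beta^{2-r}\le\frac12$. We show by induction that

$$
\|\rho_k\|_s\le C_*^k\|\rho_0\|_s,\qquad \|\rho_k\|_r\le2C_*2^{-k}\|\rho_0\|_s. \tag{5.2}
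$$

Assume (5.2) for some $k$. Then $\|\rho_k\|_{1+\gamma}$ is small, and (4.2) with $\omega=t^\gamma$ gives $\|g_k\|\asymp e_k$. Moreover,

$$
\|\rho_k\|_\eta+\|\rho_k\|_{1+\eta}^2\le e_k+e_k\|\rho_k\|_{2-\gamma/2}\le2e_k.
$$

For small $c_0$, every $\alpha_k$ as in (5.1) therefore satisfies (4.4). Proposition 4.4 provides $W_k$ and its bound, and (4.5) shows that $\rho_{k+1}\neq0$.

The first bound in (5.2) for $k+1$ follows from (4.5) with $\omega=t^{s-1}$. For the second we take $\omega=t$. Since $t(t+\alpha_k)\ge t^r\alpha_k^{2-r}$ and $\alpha_k\geq\beta^{-k}$, we get

$$
\|\rho_{k+1}\|_r\le\beta^{(2-r)k}C_*^{k+1}\|\rho_0\|_s\le C_*2^{-k}\|\rho_0\|_s.
$$

Finally, the choice $\omega=t^\gamma$ gives

$$
\alpha_ke_{k+1}\le C_*\|\rho_k\|_{1+\gamma}\le C2^{-k}\|\rho_0\|_s. \tag{5.3}
$$

For small $\|\rho_0\|_s$, the interval for $\alpha_{k+1}$ is thus nonempty, as is the interval for $\alpha_0$.

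**Part 2.** Put $l=k-m$. We use (4.5) with $\omega=t^{s-1}$ and the inequality $t+\alpha\ge t^{1-\vartheta}\alpha^\vartheta$ to obtain

$$
\alpha_{l-1}^\vartheta\|\rho_l\|_{m+\gamma}\le C_*^l.
$$

For the next $m$ steps we take $\omega=t^{i-1+\gamma}$ with $i=m,\dots,1$. This gives

$$
\alpha_{k-i}\|\rho_{k-i+1}\|_{i-1+\gamma}\le C_*\|\rho_{k-i}\|_{i+\gamma}.
$$

Combining these inequalities yields $A_ke_k\le C_*^k$.

**Part 3.** We first show that frequencies somewhat above $\alpha_{l-1}$ survive the first $l$ steps. With a large constant $M$, put

$$
T=M^k\alpha_{l-1},\qquad \pi(t)=\min\{t/T,\,T/t\}^\eta,\qquad n_j=\|\rho_j\|_{t^s\pi}.
$$

Exact smoothness gives $n_0\ge T^sK(T,\rho_0)\ge c>0$, with $c$ independent of $T$.

For $j<l$ we apply the lower bound in (4.5) with the weight $t^{s-1}\pi$, and we split the supremum at $t=\alpha_j$. For $t\ge\alpha_j$ we have $t+\alpha_j\le2t$. For $t\le\alpha_j$ we have $\pi(t)\le M^{-\eta k}$. Hence

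$$
n_j\le2C_*n_{j+1}+C_*M^{-\eta k}\|\rho_{j+1}\|_{(t+\alpha_j)t^{s-1}}\le2C_*n_{j+1}+C_*^{j+2}M^{-\eta k}.
$$

Iteration gives $c\le(2C_*)^ln_l+C_*^2(2C_*^2)^lM^{-\eta k}$. We fix $M$ so large that the last term is at most $c/2$ for all $k$. Then $n_l\ge C^{-k}$.

For the remaining $m$ steps we use

$$
\omega_i=t^{s-1-i}\prod_{j=l}^{l+i-1}(t+\alpha_j),\qquad i=0,\dots,m-1.
$$

The logarithmic slopes of these functions lie in $[\gamma,s-1]$, so both $\omega_i$ and $\omega_i\pi$ are weights. With $\hat\omega=t^{s-m}\prod_{j=l}^{k-1}(t+\alpha_j)$, repeated use of (4.5) gives

$$
\|\rho_k\|_{\hat\omega}\le C_*^m\|\rho_l\|_s\le C_*^k,\qquad \|\rho_k\|_{\hat\omega\pi}\ge C_*^{-m}n_l\ge C^{-k}.
$$

Choose $t$ at which the second supremum is attained up to a factor $2$. The first bound forces $\pi(t)\ge C^{-k}$, and hence $t\le C^k\alpha_{l-1}$. Since the $\alpha_j$ increase and $s-m=\gamma+\vartheta$, it follows that $\hat\omega(t)\le C^kA_k\,t^\gamma$. We conclude that

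$$
e_k\ge t^\gamma K(t,\rho_k)\ge C^{-k}/A_k. \qquad ∎
$$

Let $q$ be the positive root of

$$
q^{m+1}=q^m+\dots+q+\vartheta.
$$

Since $m+\vartheta>1$ and $\vartheta<1$, we have $1<q<2$.

**Corollary 5.2.** *In the setting of Theorem 5.1, the following bounds hold for large $k$ with positive constants $c$ and $C$.*

1. *The choice $\alpha_k=c_0/\|g_k\|$ gives $e_k\le\exp(-c\,q^k)$.*
2. *If $\rho_0$ has exact smoothness $s$, every admissible choice gives $e_k\ge\exp(-C\,q^k)$. The choice in Part 1 therefore has R-order exactly $q$, and no admissible choice has a higher order.*
3. *If $\rho_0$ has exact smoothness $s$, the geometric choice $\alpha_k=\beta^{-k}$ converges only linearly: $c^k\le e_k\le C\beta^k$.*

*The same statements hold with $\|\rho_k\|_\infty$ in place of $e_k$.*

*Proof.* Put $x_k=-\log e_k$, and for any sequence $y$ define

$$
(\mathcal Ly)_k=y_k-y_{k-1}-\dots-y_{k-m}-\vartheta y_{k-m-1}.
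$$

The operator $\mathcal L$ annihilates the sequence $q^k$, and it maps the sequence $k$ to $-(m+\vartheta-1)k+O(1)$.

In Part 1 we have $\alpha_k\asymp1/e_k$, so Theorem 5.1 gives $(\mathcal Lx)_k\ge-Ck$. For a large constant $M$, the sequence $y_k=x_k-Mk$ thus satisfies $(\mathcal Ly)_k\ge0$ for large $k$. By (5.3) we have $x_k/k\to\infty$, so $y_k$ is eventually positive. Induction gives $y_k\ge cq^k$.

In Part 2 we have $\alpha_k\le C/e_k$, and hence $(\mathcal Lx)_k\le Ck$. Now $y_k=x_k+Mk$ satisfies $(\mathcal Ly)_k\le0$ for large $k$, and induction gives $y_k\le Cq^k$.

Part 3 follows from (5.1) and the lower bound of Theorem 5.1. The last assertion follows from (5.2) and

$$
\|\rho_k\|_\infty\le e_k\le\|\rho_k\|_\infty^{1-\gamma/s}\|\rho_k\|_s^{\gamma/s}. \qquad ∎
$$

The first values of $q$ are as follows.

| Initial domain | Equation | Order $q$ |
|---|---|---|
| $C^{1,1}$ | $q^2=q+1-\gamma$ | $\frac12\big(1+\sqrt{5-4\gamma}\big)$ |
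| $C^{2,\gamma}$ | $q^2=q+1$ | $1.618\ldots$ |
| $C^{3,\gamma}$ | $q^3=q^2+q+1$ | $1.839\ldots$ |
| $C^{4,\gamma}$ | $q^4=q^3+q^2+q+1$ | $1.927\ldots$ |

**Remark 5.3.** By Part 1 of Theorem 5.1, the sum of the norms $\|W_k\|_{C^1}$ is small. Every step therefore satisfies the bounds on $\det(I+DW)$ and $\|DW\|_F$ which serve as the mesh quality test in [1]. Moreover, the accumulated deformations $(\mathrm{id}+W_k)\circ\dots\circ(\mathrm{id}+W_0)$ converge in $C^1$ to a diffeomorphism of $\overline\Omega_0$ onto $\overline\Omega_*$.

## 6 Conclusions

The damping term in the restricted Newton method is needed even close to the optimum. It keeps the Newton system elliptic, and beyond the threshold (1.2) the step generically fails to exist. With sufficient damping the method converges superlinearly in function space, and its order is determined by the smoothness of the initial domain.

Two questions remain open. Our convergence theorem bounds $\alpha_k$ through a Hölder norm of $g_{\Omega_k}$, with arbitrarily small exponent, so it does not cover the whole range up to the threshold (1.2). Moreover, we have not treated the finite element method. The results suggest bounding $\alpha$ by a multiple of $1/\|g_\Omega\|$ on fine meshes, but a discrete analysis which is uniform in the mesh size has yet to be given.
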